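\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}

\title{Exact Recovery of Sparse and Self-Similar Images by Self-Guided Deep Image Prior with Residual Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Self-guided deep image prior (DIP) trains a network together with its input on a single set of undersampled measurements. We give conditions under which gradient flow on its objective, started from the zero-filled image, converges to the true image. We consider residual networks that start near the identity and whose last layer reads both the input and a hidden branch. The hidden branch is trained and may have any depth and width. We require bounded hidden features, injected Gaussian noise that is large relative to this bound and averaged exactly, and a large learning rate for the input. If the last layer is diagonal in the pixel or Haar basis and the hidden branch is local and centered, then $O(s\log^5 n)$ Fourier samples suffice for every $s$-sparse image with $n$ pixels and $s\ge\log n$. If the last layer is shared across patches, then images tiled by $r$ linearly independent patches are recovered at an exponential rate. This second result needs a low-rank restricted isometry property, whose order is linear in $r$ up to logarithms at a fixed sampling ratio. Both results are stable to noise up to an explicit time. With its input frozen, the same network converges to the zero-filled image.
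\end{abstract}

\section{Introduction}

Accelerated magnetic resonance imaging (MRI) and inpainting ask for an image with more pixels than there are measurements. Deep image prior (DIP)~\cite{dip} supplies the missing information without training data, by fitting an untrained network to the measurements.

Recovery theory for overparameterized DIP mostly concerns networks with a fixed input. Heckel and Soltanolkotabi~\cite{hs} showed that a wide two-layer generator approximately recovers smooth signals from Gaussian measurements. Tachella et al.~\cite{ttd} related the neural tangent kernel (NTK)~\cite{ntk} to non-local filters that depend on the input. Buskulic et al.~\cite{bfq} proved convergence near a well-conditioned initialization, with error bounds under a restricted injectivity assumption on the images that the network generates. A second line of work replaces the network by a product of vectors or matrices, and finds sparse or low-rank solutions from an initialization whose scale is tied to the target accuracy~\cite{lmz,vkr,cmr}. Both approaches are surveyed in~\cite{survey}.

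Liang et al.~\cite{liang} described the limits of the kernel regime for general forward operators. They showed that a nonsingular NTK leaves an error in the null space of the operator, and that a circulant NTK recovers no unsampled frequency. Recovery is exact if the NTK is singular, its range contains the image, and that range meets the null space only at zero. Such a kernel is already adapted to the unknown image. The same authors then introduced \emph{self-guided DIP}, which also optimizes the input and penalizes its distance from the noise-averaged output. In their experiments it outperformed DIP with a reference image, as well as their supervised baselines. They left open why optimizing the input helps. Related input-adaptive methods have followed~\cite{aseq,sdi}, but we know of no proof that joint training recovers the image.

A study of global minimizers cannot answer this question. If the network can represent the identity, every image consistent with the data attains zero self-guided loss. Any guarantee must follow the training trajectory, along which the input, and hence the kernel, changes substantially.

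\subsection{Contributions}
We analyze this trajectory for the residual networks and gradient flow of Section~\ref{sec:model}.

\noindent$\bullet$ Suppose that the last-layer NTK \emph{at the unknown true image} has low rank. Under a spectral gap and a restricted isometry condition, self-guided DIP converges exponentially to that image (Theorem~\ref{thm1}). No reference image is needed, and the network is neither linearized nor assumed to be wide.

\noindent$\bullet$ For diagonal last layers and large injected noise, a restricted isometry of order proportional to the sparsity of the features suffices, with no spectral gap (Theorem~\ref{thm2}). This gives sample counts that are optimal up to logarithms for single-coil MRI of sparse images. It also covers inpainting of periodic textures.

\noindent$\bullet$ The mechanism needs both parts of self-guidance. With a frozen input the output converges to the zero-filled image, and without the regularizer it stays close to that image (Proposition~\ref{prop}).

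\subsection{Organization}
Section~\ref{sec:model} describes the model. Section~\ref{sec:results} states the theorems and applies them. Section~\ref{sec:disc} discusses their scope, and Section~\ref{sec:conc} concludes. The main proofs are in the appendices.

\section{Self-Guided Deep Image Prior Based Image Reconstruction}\label{sec:model}

\subsection{Image Reconstruction Problem}
We observe $m$ measurements $y=Ax$ of a real or complex image $x$ with $n$ pixels, where $\|A\|_{\op}\le1$. Measurement noise is treated in Section~\ref{sec:noise}. For MRI, $A^\dagger y$ is the zero-filled image.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. Gradients and adjoints of maps refer to the real inner product $\langle M,M'\rangle=\operatorname{Re}\operatorname{tr}(M^*M')$. The letters $K$ and $c$ denote large and small positive universal constants, which may differ between statements.

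Self-guided DIP~\cite{liang} minimizes
\begin{equation}\label{loss}
L(\theta,z)=\tfrac12\|Au-y\|^2+\tfrac\alpha2\|u-z\|^2,\qquad u=\mathbb E_\eta f_\theta(z+\eta),
\end{equation}
over the weights $\theta$ and the input $z$. The reconstruction is $u$. We take the real coordinates of $\eta$ to be independent $\mathcal N(0,\sigma^2)$ variables.

\subsection{Network Architecture}
A fixed unitary transform arranges each image as a block-diagonal matrix with blocks of sizes $k_j\times N_j$. We identify the image with this matrix. All stacking and multiplication below is blockwise, and ranks add over the blocks. The network is
\begin{equation}\label{net}
f_\theta(z)=z-\tau\big(Sz+Vh_w(z)\big),\qquad \theta=(S,V,w).
\end{equation}
The hidden branch $h_w$ produces one feature vector for each column of $z$, the last layer is $C=(S\ \ V)$, and $\tau>0$ is a fixed scale. The block pattern specifies how the last layer shares its weights. We use three layouts.
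\begin{itemize}
\item[(a)] One $k\times N$ block holds the $N$ non-overlapping patches of $k$ pixels. The last layer is a strided convolution.
\item[(b)] The blocks are scalars, namely pixels or wavelet coefficients. For pixels, the last layer is a circular convolution in $k$-space.
\item[(c)] The blocks are the Fourier coefficients of a complex image. The last layer is a circular convolution with full-size filters.
\end{itemize}
In (b) and (c), the rank of an image is its number of nonzero coefficients.

Set $H_w(z)=\mathbb E_\eta h_w(z+\eta)$ and $\Phi_w(z)=\binom{z}{H_w(z)}$, so that $u=z-\tau C\Phi_w(z)$. We assume that $H$ is continuously differentiable in $(w,z)$, and that for all $w,z,e$,
\begin{equation}\label{smooth}
\|DH_w(z)e\|\le\nu\|e\|,\qquad
\|H_w(z-e)-H_w(z)+DH_w(z)e\|\le\frac{\nu}{\sigma}\|e\|^2 .
\end{equation}
The injected noise provides these bounds whatever the hidden weights are. The calculation is standard in randomized smoothing~\cite{salman}.

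\begin{lemma}\label{lem:smooth}
Suppose that, up to unitary transforms of its input and output, $h_w$ is a list of feature vectors of norm at most $b$, and each input coefficient influences at most $n_0$ of them. Then \eqref{smooth} holds with $\nu=b\sqrt{n_0}/\sigma$.
\end{lemma}
\begin{proof}
Let $e^{(i)}$ be the part of $e$ seen by the $i$th feature vector $h^{(i)}$. Differentiate the Gaussian density. The first two derivatives of $\mathbb E h^{(i)}(z+\eta)$ in direction $e$ are
\[
\mathbb E[h^{(i)}X]\,\|e^{(i)}\|/\sigma\quad\text{and}\quad \mathbb E[h^{(i)}(X^2-1)]\,\|e^{(i)}\|^2/\sigma^2,
\]
where $X$ is standard normal. Their norms are at most $b\|e^{(i)}\|/\sigma$ and $2b\|e\|\|e^{(i)}\|/\sigma^2$. Now use Taylor's theorem and $\sum_i\|e^{(i)}\|^2\le n_0\|e\|^2$.
\end{proof}

Thus $h_w$ may be a network of any size that ends in a bounded activation or a normalization. Large injected noise means small $\nu$.

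\subsection{Training Dynamics}
All weights and the input follow the gradient flow
\begin{equation}\label{flow}
\dot C=-\nabla_CL,\qquad \dot w=-\gamma_w\nabla_wL,\qquad \dot z=-\gamma\nabla_zL,
\end{equation}
from $C(0)=(I\ \ 0)$ and $z(0)=A^\dagger y$. Both $w(0)$ and $\gamma_w\ge0$ are arbitrary. Solutions exist for all time, because the vector field is continuous and the decrease of $L$ bounds the integral of the squared speed. Our results hold for every solution.

Except in Proposition~\ref{prop}, we assume that $\alpha>0$ and that, for some $R>0$,
\begin{equation}\label{standing}
\beta:=\alpha\tau^2\le1,\qquad R\ge\sqrt{1+1/\alpha}\,\|A^\dagger y\|,\qquad \gamma\ge R^2 .
\end{equation}
We also write $\mu=\sqrt{1+\nu^2}$, which is a Lipschitz constant of $\Phi_w$.

\section{Analysis of Self-Guidance for Image Reconstruction}\label{sec:results}

\subsection{Recovery Without a Reference Image}
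We call $x$ \emph{$(r,\lambda,\eps)$-simple} if for every $w$ there is a block-diagonal matrix $\Psi_w$ such that
\[
\rank\Psi_w\le r,\qquad \|\Phi_w(x)-\Psi_w\|\le\eps,
\]
and all nonzero singular values of $\Psi_w$ are at least $\lambda$. Here $r\ge1$, and either $\lambda$ or $\eps$ may be zero. Section~\ref{sec:examples} gives examples.

\begin{theorem}\label{thm1}
Let $x$ be $(r,\lambda,\eps)$-simple, with $\lambda\le\sigma$ and $0<\max\{\lambda,\eps\}\le R$. Suppose that
\begin{equation}\label{rip}
\|Av\|^2\ge\delta\|v\|^2\quad\text{whenever }\rank v\le\rho,
\end{equation}
where $\delta>0$, $\tau^2\le1/\rho$, and
\begin{equation}\label{order}
\rho\ge K\,\frac{r\log^2\kappa}{\delta^2}\,\kappa^{K\nu^2/\delta},\qquad
\kappa:=\frac{50\mu R}{\sqrt\delta\,\max\{\lambda,\eps\}} .
\end{equation}
Put $\rho'=\rho/(1+\nu^2/\delta)$. Then for $0<t\le c\rho'/(\beta\eps^2)$,
\begin{equation}\label{bound1}
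\|u(t)-x\|\le\frac K{\sqrt\delta}\left(\eps+\min\left\{\sqrt{\frac{\rho'}{\beta t}},\ R\,e^{-\beta\delta\lambda^2t/\rho}\right\}\right).
\end{equation}
The same bound holds for $z(t)$. If $\eps=0$, it holds for all $t>0$, and both the input and the output converge exponentially to $x$.
\end{theorem}

One should think of $\delta$ as the sampling ratio. For any fixed $\nu$, $\delta$ and $\eps/R>0$, condition \eqref{order} asks only for $\rho=O(r)$. If the injected noise is large enough that $\nu^2\le\delta/\log\kappa$, the last factor in \eqref{order} is bounded by a universal constant.

The hypothesis has a direct meaning for the kernel. The last-layer NTK at input $x$ is the map $v\mapsto\tau^2v\,\Phi_w(x)^*\Phi_w(x)$. When $\eps=0$, its range contains $x$ and consists of images of rank at most $r$. By \eqref{rip}, this range meets the null space of $A$ only at zero. These are the exact recovery conditions of \cite[Theorem~1]{liang} for a network that is given the ground truth as its reference. Theorem~\ref{thm1} reaches the same conclusion without that reference, at the price of raising the order from $r$ to $\rho$.

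The proof shows that the last layer travels a distance of order $\sqrt r$, up to the factors in \eqref{order}. A layer that has traveled a distance $\Lambda$ can make the residual $u-z$ vanish in only about $\Lambda^2$ directions. The error therefore stays approximately of low rank, and \eqref{rip} converts small loss into small error. In contrast, the identity network $C=0$ lies at distance $(\sum_jk_j)^{1/2}$.

Bounding the length of a trajectory by a gradient inequality goes back to {\L}ojasiewicz~\cite{loj}, and it is used for networks in~\cite{os,bfq}. The new step is Lemma~\ref{lem:loj}, an inequality of this kind whose constant depends on $r$ rather than on the size of the layer. Appendix~\ref{app:thm1} contains the proof.

\subsection{A Sharper Result for Diagonal Last Layers}
For scalar blocks, the order can be made independent of $\delta$ and $\kappa$.

\begin{theorem}\label{thm2}
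Suppose that all image blocks are scalars. Let $\|x-x_\circ\|\le\eps$, where for every $w$ the features $\Phi_w(x_\circ)$ vanish outside a fixed set $\Omega$ of at most $r$ coordinates, $r\ge1$. Suppose that, for an integer $\rho\ge Kr$ and some $\delta>0$,
\begin{equation}\label{rip2}
\delta\|v\|^2\le\|Av\|^2\le3\delta\|v\|^2\quad\text{for all $\rho$-sparse }v .
\end{equation}
Assume $\nu\le c\delta$, $\tau^2\le c\delta/\rho$, and either $AA^*=I$ or $\beta=1$. Then for $0<t\le c\rho/(\delta\beta\eps^2)$,
\begin{equation}\label{bound2}
\|u(t)-x\|\le\frac K{\sqrt\delta}\left(\eps+\sqrt{\frac r{\delta\beta t}}\right).
\end{equation}
In particular, $u(t)\to x$ when $\eps=0$.
\end{theorem}

The theorem places no lower bound on the nonzero coefficients, and no hyperparameter depends on a target accuracy. Appendix~\ref{app:thm2} contains the proof.

\subsection{Extension to Noisy Measurements}\label{sec:noise}
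Let $y=Ax+\zeta$. The part of $\zeta$ orthogonal to the range of $A$ only adds a constant to $L$. The flow is therefore the noiseless flow for the image $x+A^\dagger\zeta$. Since $\Phi_w$ is $\mu$-Lipschitz, both theorems remain true with $\eps$ replaced throughout by $\eps+\mu\|A^\dagger\zeta\|$.

For example, let $x$ be $(r,\lambda,0)$-simple and put $\eps=\mu\|A^\dagger\zeta\|$. Under the hypotheses of Theorem~\ref{thm1}, the error is $O(\eps/\sqrt\delta)$ whenever
\[
\frac{\rho}{\delta\lambda^2}\log\frac R\eps\ \le\ \beta t\ \le\ \frac{c\rho'}{\eps^2}.
\]
At low noise, this is a wide range of acceptable stopping times.

\subsection{Examples of Images and Forward Operators}\label{sec:examples}

\emph{Self-similar images.} In layout (a), let $h_w$ apply one network to every patch. If $x$ has $r$ distinct patches, then $\Phi_w(x)$ has rank at most $r$ for every $w$. If these patches are linearly independent, then $\Phi_w(x)^*\Phi_w(x)\succeq x^*x$ and both matrices have rank $r$. Hence $x$ is $(r,\lambda,0)$-simple, where $\lambda$ is the smallest of $\sigma$, $R$ and the $r$th singular value of $x$. The method knows neither the patches nor their arrangement.

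\begin{corollary}
Let $x$ be such a real image, and take $R=\sqrt{1+1/\alpha}\,\|x\|$. Let the rows of $A$ be an orthonormal basis of a uniformly random $m$-dimensional subspace, and put $\delta=m/(2n)$. Assume $\nu^2\le\delta/\log\kappa$, $\tau^2\le1/n$ and
\[
m\ge K\,r(k+N)\,\delta^{-2}\log^2\kappa .
\]
Then $u(t)\to x$ exponentially, with probability at least $1-Ke^{-cm}$.
\end{corollary}
\begin{proof}
By \cite[Theorem~2.3]{cp}, applied to random projections, \eqref{rip} holds with this probability for $\rho=cm/(k+N)$. Apply Theorem~\ref{thm1}.
\end{proof}

At a fixed sampling ratio, this count is within a factor $O(\log^2\kappa)$ of the dimension of the set of rank-$r$ patch matrices.

\emph{Sparse images.} In layout (b), suppose that each coefficient influences at most $n_0$ feature vectors. Suppose also that the branch is centered, meaning $H_w(0)=0$. Any odd network, such as a bias-free $\tanh$ network, is centered. The features of an $s$-sparse image then vanish outside a fixed set of at most $r=(n_0+1)s$ coordinates.

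\emph{Periodic textures.} In layout (c), let $h_w$ be a convolutional network with stride one and circular padding, acting on the pixels. Let $x$ be periodic on the image torus, with at most $r$ pixels per period. Then $H_w(x)$ has the same periods, so $\Phi_w(x)$ is supported on a fixed set of at most $r$ frequencies.

\begin{corollary}
Consider square images whose side is a power of two, at least $2^8$, and let $\log n\le r\le n$. Draw $m\ge Kr\log^5n$ independent samples in one of the following ways.
\begin{itemize}
\item[(i)] For images sparse in the pixel basis, draw frequencies uniformly.
\item[(ii)] For images sparse in the Haar basis, draw frequencies from the capped inverse-square density of~\cite{kw}, and weight each by the inverse square root of its probability.
\item[(iii)] For periodic textures, draw pixels uniformly.
\end{itemize}
Scale the resulting operator to have norm one. With probability at least $1-n^{-c}$, \eqref{rip2} holds for some $\delta>0$ and an order $\rho=O(r)$ admissible in Theorem~\ref{thm2}. On this event, if $\nu\le c\delta$, $\tau^2\le c\delta/r$ and $\alpha=\tau^{-2}$, then $u(t)\to x$ for every image and network of the corresponding class above.
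\end{corollary}
\begin{proof}
Let $\rho\gtrsim\log n$ and $m\gtrsim\rho\log^3\rho\,\log^2n$. By \cite[Corollary~4.6, Theorems~5.2 and~6.2]{kw}, with the stated probability a multiple $B$ of the sampling operator satisfies $\frac12\|v\|^2\le\|Bv\|^2\le\frac32\|v\|^2$ for all $\rho$-sparse $v$. Take $\delta=1/(2\|B\|_{\op}^2)$ in Theorem~\ref{thm2}.
\end{proof}

\subsection{Understanding the Roles of the Input and the Regularizer}

\begin{proposition}\label{prop}
Let $y=Ax$ and $z_0=A^\dagger y$.
\begin{itemize}
\item[(i)] If $\gamma=0$ and $\alpha>0$, then $u(t)\to z_0$.
\item[(ii)] If $\alpha=0$, $AA^*=I$, $\tau\le1/(4\mu)$ and $\gamma\ge\|z_0\|^2>0$, then for all $t$,
\[
\|u(t)-z_0\|\le5\tau\Big(\|z_0\|+\sup_{w,z}\|H_w(z)\|\Big).
\]
\item[(iii)] Every reconstruction that is linear in $y$ has mean squared error at least $1-m/n$ over a real orthonormal basis of one-sparse images. This includes the kernel iteration of~\cite{liang} with any kernel and stopping time chosen independently of $y$.
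\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:prop}. Theorems~\ref{thm1} and~\ref{thm2} allow $\tau$ to be arbitrarily small. The flow then starts with almost zero loss and with an output close to $z_0$, and it still moves to $x$. Freezing the input or removing the regularizer leaves it at or near $z_0$.

\section{Discussion of Results}\label{sec:disc}
The hypotheses agree with three features of the experiments in~\cite{liang}. The regularizer was needed, large injected noise worked best, and the input had a much larger learning rate than the weights. In our analysis, the regularizer acts as a quadratic penalty that weakens fastest in the directions where the input is largest. This resembles reweighted least squares~\cite{focuss}, although \eqref{loss} contains no explicit reweighting rule. The noise keeps the hidden branch from disrupting this process.

The results have several limits. We study gradient flow with an exact Gaussian average and the residual architecture \eqref{net}, whereas the experiments in~\cite{liang} use Adam, four uniform noise draws and a U-Net. The hidden branch may be deep and may learn features, but we do not show that it improves on the case $h_w=0$. Our constants are far from practical values. A plain Fourier mask does not satisfy \eqref{rip} in layout (a), because an unsampled sinusoid has a patch matrix of rank at most two. Our MRI results therefore use layout (b). Finally, the noisy bounds establish stability up to the stated times. They do not assert that measurement noise is removed.

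\section{Conclusions}\label{sec:conc}
For residual networks initialized near the identity, and under the stated conditions on the image, the sampling and the injected noise, self-guided gradient flow recovers the image exactly from its zero-filled reconstruction. The same network with a frozen input recovers nothing that was not measured. It remains open to treat shared patch weights with plain Fourier masks, and to find image classes for which the hidden branch lowers the number of measurements.

\appendices

\section{Estimates Used in Both Theorems}
We omit the subscript $w$. Define
\[
d=C\Phi(z),\qquad e=z-x,\qquad p=A^*(y-Au),\qquad q=\beta d+\tau p,\qquad J=C\,D\Phi(z).
\]
Then $u=z-\tau d$ and $L=\frac12\|Au-y\|^2+\frac\beta2\|d\|^2$. The gradients are
\begin{equation}\label{grads}
G:=\nabla_CL=q\,\Phi(z)^*,\qquad g:=\nabla_zL=J^*q-p .
\end{equation}
Put
\[
\ell=\sqrt{2L/\beta},\qquad \mathcal E(t)=\int_0^t\beta\ell^2,\qquad
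\Lambda(t)=\int_0^t\big(\|G\|^2+\gamma\|g\|^2\big)^{1/2}.
\]
We have $\|d\|\le\ell$, $\|Au-y\|\le\sqrt\beta\,\ell\le\ell$ and $\|C-C(0)\|\le\Lambda$. Also $\delta\le1$. Since $Az(0)=y$, the flow and \eqref{standing} give
\begin{equation}\label{energy}
\dot\Lambda^2\le-\dot L,\qquad \ell(t)\le\ell(0)\le R,\qquad \int_0^\infty\|g\|^2\le\frac{L(0)}\gamma\le\frac\beta2 .
\end{equation}

\begin{lemma}\label{lem:basic}
Suppose that $\tau\le1/(4\mu)$ and that $\|C\|_{\op}\le2$ on $[0,t]$. On this interval,
\begin{gather}
\|p\|\le2\|g\|+4\mu\beta\ell,\qquad \|q\|\le\|g\|+2\beta\ell,\label{pq}\\
CC^*+\int_0^t\beta\,dd^*\preceq I+\frac{\tau^2}\beta\int_0^tpp^*,\qquad
\frac1\beta\int_0^t\|p\|^2\le4+32\mu^2\mathcal E(t).\label{CC}
\end{gather}
Let $P$ be any block-diagonal orthogonal projector on the feature space. Put $Y=CP$ and $\xi=H(x)-H(z)+DH(z)e$. Then
\begin{equation}\label{star}
\beta\ell^2\le\langle G,Y\rangle+\|g\|\|e\|+\mu\|Y^*q\|\|e\|+\|V^*q\|\|\xi\|+2\|q\|\|(I-P)\Phi(x)\| .
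\end{equation}
\end{lemma}
\begin{proof}
Since $\|J\|_{\op}\le2\mu$, \eqref{grads} gives $\|p\|\le\|g\|+2\mu\beta\ell+\frac12\|p\|$. This and $\|q\|\le\beta\ell+\tau\|p\|$ prove \eqref{pq}. Next,
\[
\frac{\mathrm d}{\mathrm dt}CC^*=-(qd^*+dq^*)=-2\beta\,dd^*-\tau(pd^*+dp^*)\preceq-\beta\,dd^*+\frac{\tau^2}\beta pp^* .
\]
Integration, \eqref{pq} and \eqref{energy} give \eqref{CC}.

For \eqref{star}, the identity $Ae=Au-y+\tau Ad$ gives $-\langle p,e\rangle=\|Au-y\|^2-\tau\langle p,d\rangle$. Moreover, $Je=d-C\Phi(x)+V\xi$ and $\langle q,d\rangle=\beta\|d\|^2+\tau\langle p,d\rangle$. Substituting into $\langle g,e\rangle=\langle q,Je\rangle-\langle p,e\rangle$ yields
\[
\beta\ell^2=\langle g,e\rangle+\langle q,C\Phi(x)\rangle-\langle q,V\xi\rangle .
\]
Finally, write $C\Phi(x)=Y\Phi(z)-Y(\Phi(z)-\Phi(x))+C(I-P)\Phi(x)$, and note that $\langle q,Y\Phi(z)\rangle=\langle G,Y\rangle$.
\end{proof}

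\begin{lemma}\label{lem:err}
Assume \eqref{rip} and $\tau\le1$. Suppose that $e=e_1+e_2$, where $\rank e_1\le\rho$ and $\|e_2\|\le2\ell+4\eps+\frac14\sqrt\delta\|e\|$. Then
\begin{equation}\label{err}
\|e\|\le\frac{12\ell+16\eps}{\sqrt\delta},\qquad \|u-x\|\le\frac{16(\ell+\eps)}{\sqrt\delta}.
\end{equation}
\end{lemma}
\begin{proof}
We have $\|Ae\|\le\|Au-y\|+\tau\|d\|\le2\ell$. Therefore
\[
\sqrt\delta\|e\|\le\|Ae_1\|+\|e_2\|\le\|Ae\|+2\|e_2\|\le6\ell+8\eps+\tfrac12\sqrt\delta\|e\| .
\]
The second bound follows from $\|u-z\|\le\ell$.
\end{proof}

\section{Proof of Theorem \ref{thm1}}\label{app:thm1}
Set $c_0=10^{-5}$, $\Gamma=\sqrt{\rho'}/16$ and $T=\Gamma^2/(2500\beta\eps^2)$, with $T=\infty$ if $\eps=0$. We have $\kappa\ge50$, and so $\mu^2\le1+\nu^2/\delta\le\kappa^{\nu^2/\delta}$. For a large enough $K$, condition \eqref{order} therefore implies
\begin{equation}\label{Gamma}
\Gamma\ge\frac{2\mu^2\sqrt r}{c_0\delta}\,\kappa^{\nu^2/(c_0\delta)}\log\kappa .
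\end{equation}
In particular, $r\le\Gamma^2$ and $\tau\le1/\Gamma\le\sqrt\delta/(1600\mu^2)$. Also $\mu^2\Gamma^2\le\rho/256$.

Let $t_*$ be the first time at which $\|C\|_{\op}=2$ or $\|C-C(0)\|=2\Gamma$, with $t_*=\infty$ if there is none. We work at finite times $t\le\min\{t_*,T\}$, and show at the end that neither event occurs by time $T$.

\subsection{The Loss Controls the Error}
Let $S^+$ be the pseudoinverse of $S$ after discarding the singular values below $1/2$, so that $\|S^+\|_{\op}\le2$. Every discarded right singular vector $v$ satisfies $\|(S-I)v\|\ge1/2$. Hence $\rank(I-S^+S)\le4\|S-I\|^2\le16\Gamma^2$.

Split $V=V_1+V_2$ by its singular value decomposition, so that $\nu\|V_2\|_{\op}\le\sqrt\delta/8$ and $\rank V_1\le64\nu^2\|V\|^2/\delta\le256\nu^2\Gamma^2/\delta$. Put $\Delta=H(z)-H(x)$. Since $Se=d-C\Phi(x)-V\Delta$, we have $e=e_1+e_2$ with
\begin{align*}
e_1&=(I-S^+S)e-S^+C\Psi-S^+V_1\Delta,\\
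e_2&=S^+\big[d-C(\Phi(x)-\Psi)-V_2\Delta\big].
\end{align*}
Here $\rank e_1\le(17+256\nu^2/\delta)\Gamma^2\le\rho$ and $\|e_2\|\le2\ell+4\eps+\frac14\sqrt\delta\|e\|$. Thus \eqref{err} holds.

\subsection{A Gradient Inequality}
Define $\omega(\ell)=\min\{1,\,15\mu\ell/(\lambda\sqrt\delta)\}$, with $\omega=1$ if $\lambda=0$.

\begin{lemma}\label{lem:loj}
If $\ell>50\eps$, then
\[
\dot\Lambda\ge\frac{c_0\delta\beta\ell^2}{a},\qquad a:=\omega(\ell)\big(2\mu^2\sqrt r+\nu^2\|V\|\big).
\]
\end{lemma}
\begin{proof}
Suppose first that $\|g\|\ge\sqrt\delta\beta\ell/104$. Then $\dot\Lambda\ge R\sqrt\delta\beta\ell/104$. The claim follows because $a\ge\omega$ and $\ell/\omega=\max\{\ell,\lambda\sqrt\delta/(15\mu)\}\le R$.

Now suppose that $\|g\|<\sqrt\delta\beta\ell/104$. By \eqref{err} and \eqref{pq},
\[
\|e\|\le13\ell/\sqrt\delta,\qquad \|p\|\le5\mu\beta\ell,\qquad \|q\|\le3\beta\ell .
\]
We apply \eqref{star} with $P$ the projector onto the column space of $\Psi$, so that $\|(I-P)\Phi(x)\|\le\eps$. The second and last terms on the right of \eqref{star} are each at most $\beta\ell^2/8$.

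We have $\|Y\|\le2\sqrt r$. Since $\Psi\Psi^*\succeq\lambda^2P$, we also have
\[
\lambda\|Y\|\le\|C\Psi\|\le\|d\|+2\mu\|e\|+2\eps\le28\mu\ell/\sqrt\delta .
\]
Together these give $\|Y\|\le2\omega\sqrt r$, and hence $\langle G,Y\rangle\le a\|G\|$. By \eqref{smooth} and $\lambda\le\sigma$,
\[
\|\xi\|\le\min\{2\nu\|e\|,\ \nu\|e\|^2/\sigma\}\le2\nu\omega\|e\| .
\]

It remains to bound $\|Y^*q\|$ and $\|V^*q\|$. For $B\in\{Y,V\}$, test the gradient $G$ against the direction $BB^*C$:
\[
\beta\langle G,BB^*C\rangle=\langle B^*q,B^*(q-\tau p)\rangle\ge\tfrac12\|B^*q\|^2-\tfrac12\tau^2\|B^*p\|^2 .
\]
Both choices satisfy $\|B\|_{\op}\le2$, so $\|BB^*C\|\le4\|B\|$. It follows that
\[
\|B^*q\|\le\sqrt{8\beta\|B\|\|G\|}+2\tau\|p\| .
\]
By the Cauchy--Schwarz inequality,
\[
\mu\|Y^*q\|+2\nu\omega\|V^*q\|\le\sqrt{40\beta a\|G\|}+30\tau\mu^2\beta\ell .
\]
After multiplication by $\|e\|$, the last term is at most $\beta\ell^2/4$. Thus \eqref{star} becomes
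\[
\tfrac12\beta\ell^2\le a\|G\|+13\ell\sqrt{40\beta a\|G\|/\delta}.
\]
The number $\chi=a\|G\|/(\delta\beta\ell^2)$ therefore satisfies $\frac12\le\chi+13\sqrt{40\chi}$, which forces $\chi\ge c_0$. Since $\dot\Lambda\ge\|G\|$, the lemma follows.
\end{proof}

\subsection{The Length of the Trajectory}
Since $\ell$ is nonincreasing, the times at which $\ell>50\eps$ form an initial interval. On that interval, put
\[
\psi(t)=\frac{2\mu^2\sqrt r+\nu^2\Lambda(t)}{c_0\delta},\qquad
\phi(t)=\int_{\ell(t)}^{\ell(0)}\omega(l)\,\frac{\mathrm dl}l .
\]
If $\eps>0$, then $\phi\le\log(R/(50\eps))$. If $\lambda>0$, then $\phi\le1+\log(15\mu R/(\lambda\sqrt\delta))$. Consequently $\phi\le\log\kappa$.

Lemma~\ref{lem:loj} and $\|V\|\le\Lambda$ give
\begin{equation}\label{speed}
\dot\Lambda\ge\beta\ell^2/(\omega\psi).
\end{equation}
Dividing $\dot\Lambda^2\le-\beta\ell\dot\ell$ by \eqref{speed} gives $\dot\Lambda\le\psi\dot\phi$. Hence $\dot\psi\le\nu^2\psi\dot\phi/(c_0\delta)$. Integrating, and using that $\psi$ is nondecreasing,
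\[
\psi\le\psi(0)\,\kappa^{\nu^2/(c_0\delta)},\qquad \Lambda\le\psi\log\kappa .
\]
By \eqref{Gamma}, both $\psi$ and $\Lambda$ are at most $\Gamma$. Then \eqref{speed} gives $\mathcal E\le\Gamma\Lambda\le\Gamma^2$.

After this interval, $L\le1250\beta\eps^2$. If $\eps=0$, the flow has stopped. Otherwise, up to time $T$, the quantity $\mathcal E$ grows by at most $2500\beta\eps^2T=\Gamma^2$. By \eqref{energy} and the Cauchy--Schwarz inequality, $\Lambda$ grows by at most $(1250\beta\eps^2T)^{1/2}=\Gamma/\sqrt2$. At all times under consideration we thus have $\|C-C(0)\|\le(1+2^{-1/2})\Gamma$ and, by \eqref{CC},
\[
\|C\|_{\op}^2\le1+\tau^2(4+64\mu^2\Gamma^2)\le1+4\tau^2+\tfrac14<4 .
\]
So neither event that defines $t_*$ occurs by time $T$.

Finally, while $\ell>50\eps$, \eqref{energy} and \eqref{speed} give
\[
-\dot\ell\ge\frac{\beta\ell^3}{\omega^2\Gamma^2}
=\frac{\beta\ell}{\Gamma^2}\max\left\{\ell^2,\frac{\delta\lambda^2}{225\mu^2}\right\}.
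\]
We integrate each of these two bounds and use $225\mu^2\Gamma^2\le\rho$. For $0<t\le T$, this gives
\[
\ell(t)\le50\eps+\min\big\{\Gamma/\sqrt{2\beta t},\ Re^{-\beta\delta\lambda^2t/\rho}\big\}.
\]
Substitution into \eqref{err} proves the theorem. \qed

\section{Proof of Theorem \ref{thm2}}\label{app:thm2}
Subscripts denote restriction to coordinates, and $C_i=(S_i\ \ V_i)$ is the row of weights at coordinate $i$. The symbol $\lesssim$ hides universal constants that do not depend on the constants $c$ and $K$ of the theorem. We take $c$ small enough that $\mu\le\sqrt2$, $\tau\le1/(4\mu)$ and $\nu\le\delta/4$.

Let $t_i$ be the first time at which $\|C_i-C_i(0)\|=1/2$, and put $\mathcal M(t)=\{i\notin\Omega:t_i\le t\}$. Let $t_*$ be the first time at which $\|C\|_{\op}=2$ or $|\mathcal M|\ge\rho/2$. The pointwise estimates below hold for $t<t_*$. Their integrals also hold at $t=t_*$ when $t_*$ is finite.

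\subsection{The Loss Controls the Error}
For $i\notin\Omega\cup\mathcal M$ we have $|S_i|\ge1/2$ and $\|V_i\|\le1/2$. Also $H(x_\circ)$ vanishes outside $\Omega$. Hence
\begin{equation}\label{off}
|z_i|\le2|d_i|+\|H_i(z)\|,\qquad \|H(z)_{\Omega^c}\|\le\nu(\|e\|+\eps).
\end{equation}
Let $e_1$ be the restriction of $e$ to $\Omega\cup\mathcal M$, a set of size at most $\rho$. Since $\|x_{\Omega^c}\|\le\eps$, the remainder satisfies $\|e_2\|\le2\ell+2\eps+\nu\|e\|$. Lemma~\ref{lem:err} gives \eqref{err}.

\subsection{The Accumulated Loss}
Apply \eqref{star} with $P$ equal to the identity on the blocks in $\Omega$ and zero elsewhere. Then
\[
\langle G,Y\rangle=-\frac12\frac{\mathrm d}{\mathrm dt}\|C_\Omega\|^2,\qquad
\|Y^*q\|\le2\beta\|d_\Omega\|+2\tau\|p\| .
\]
Moreover, $\|V^*q\|\|\xi\|\le4\nu\|q\|\|e\|$ and $\|(I-P)\Phi(x)\|\le\mu\eps$. Using \eqref{pq} and \eqref{err}, we obtain
\[
\beta\ell^2+\frac12\frac{\mathrm d}{\mathrm dt}\|C_\Omega\|^2
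\lesssim\frac{\ell+\eps}{\sqrt\delta}\Big(\|g\|+\beta\|d_\Omega\|+(\tau+\nu)\beta\ell\Big)+\beta\ell\eps .
\]
Here $(\tau+\nu)/\sqrt\delta\le\sqrt c+c$. For small $c$, Young's inequality gives
\[
\beta\ell^2+\frac{\mathrm d}{\mathrm dt}\|C_\Omega\|^2
\lesssim\frac{\|g\|^2}{\delta\beta}+\frac{\beta\|d_\Omega\|^2}\delta+\beta\eps^2 .
\]
Summing the diagonal entries of \eqref{CC} over $\Omega$ shows that $\int_0^t\beta\|d_\Omega\|^2\le r+\tau^2(4+64\mathcal E)$. Integrate the last display, using this bound, \eqref{energy} and $\|C_\Omega(0)\|^2\le r$. Since $\tau^2\le c\delta$, the multiple of $\mathcal E$ on the right can be absorbed. The result is
\begin{equation}\label{budget}
\mathcal E(t)\lesssim r/\delta+\beta\eps^2t .
\end{equation}

\subsection{Few Coordinates Move}
Let $F$ be a set of at most $\rho$ coordinates outside $\Omega\cup\mathcal M(t)$. If $AA^*=I$, then $\|Au-y\|=\|p\|$. If $\beta=1$, then $\|Au-y\|\le\beta\ell$. In either case, the upper bound in \eqref{rip2} and \eqref{pq} give
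\[
\|p_F\|\le\sqrt{3\delta}\,\|Au-y\|\lesssim\|g\|+\sqrt\delta\beta\ell .
\]
By \eqref{grads}, $S^*q=g+p-DH(z)^*(V^*q)$. On $F$ we have $|S_i|\ge1/2$, so
\[
\|q_F\|\le2\big(\|g\|+\|p_F\|+2\nu\|q\|\big)\lesssim\|g\|+\sqrt\delta\beta\ell .
\]
The same bound holds for $\beta\|d_F\|$, because $\beta d=q-\tau p$. Now \eqref{off}, \eqref{err} and $\nu\le\delta$ imply
\[
\|\Phi(z)_F\|\le2\|d_F\|+2\|H(z)_{\Omega^c}\|\lesssim\|g\|/\beta+\sqrt\delta(\ell+\eps).
\]
Since $\dot C_i=-q_i\Phi_i(z)^*$, we conclude that
\begin{equation}\label{move}
\sum_{i\in F}\|\dot C_i\|\le\|q_F\|\|\Phi(z)_F\|\lesssim\|g\|^2/\beta+\delta\beta(\ell^2+\eps^2).
\end{equation}

Choose $\mathcal B\subseteq\mathcal M(t)$ of size $\min\{|\mathcal M(t)|,\rho\}$. At each time $t'<t$, apply \eqref{move} to $F=\{i\in\mathcal B:t_i>t'\}$, and integrate. Each row indexed by $\mathcal B$ travels at least $1/2$ before leaving $F$. By \eqref{energy} and \eqref{budget},
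\begin{equation}\label{count}
\min\{|\mathcal M(t)|,\rho\}\lesssim1+\delta\mathcal E(t)+\delta\beta\eps^2t\lesssim r+\delta\beta\eps^2t .
\end{equation}

Suppose that $t_*$ is finite and $t_*\le c\rho/(\delta\beta\eps^2)$. For large $K$ and small $c$, \eqref{count} gives $|\mathcal M(t_*)|<\rho/2$. Also $\mathcal E(t_*)\lesssim\rho/\delta$, so \eqref{CC} gives $\|C(t_*)\|_{\op}^2\le1+O(\tau^2\rho/\delta)<4$. This contradicts the definition of $t_*$.

Thus \eqref{err} and \eqref{budget} hold on the stated interval. Since $\ell$ is nonincreasing, $\beta t\,\ell(t)^2\le\mathcal E(t)$. Substitution into \eqref{err} proves \eqref{bound2}. \qed

\section{Proof of Proposition \ref{prop}}\label{app:prop}
(i) Here $Az=y$ at all times, so $p=\tau A^*Ad$ and $\langle q,d\rangle=2L$. Therefore
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|C\|^2=-\langle G,C\rangle=-\langle q,d\rangle=-2L .
\]
Since $L$ is nonincreasing, $L(t)\le\|C(0)\|^2/(4t)$. Hence $\|u-z_0\|^2\le2L/\alpha\to0$.

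(ii) Now $L=\frac12\|p\|^2$ and $g=\tau J^*p-p$. While $\Lambda\le1$, we have $\|C\|_{\op}\le2$ and so $\|g\|\ge\|p\|/2$. Dividing $\dot\Lambda^2\le-\dot L$ by $\dot\Lambda\ge\sqrt\gamma\|p\|/2$ gives $\dot\Lambda\le-2\gamma^{-1/2}\frac{\mathrm d}{\mathrm dt}\|p\|$ while $p\ne0$. If $p$ vanishes, the flow stops. Since $\|p(0)\|\le\tau\|z_0\|$, it follows that
\[
\Lambda\le2\tau\|z_0\|/\sqrt\gamma\le\tfrac12
\]
for all time. Thus $\|z-z_0\|\le\sqrt\gamma\Lambda\le2\tau\|z_0\|$. The claim follows from $\|u-z\|\le2\tau(\|z\|+\|H(z)\|)$.

(iii) Write the reconstruction as $By$. The sum of the squared errors over the basis is $\|BA-I\|^2$, with $BA-I$ regarded as a real-linear map. This map equals $-I$ on the null space of $A$, whose dimension is at least a fraction $1-m/n$ of the total. \qed

\end{document}
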